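# The Diagonal Dominance Threshold for Robust Identifiability in Bow-Free Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sankararaman, Louis and Goyal showed that the edge weights of a bow-free linear structural equation model can be recovered from a perturbed covariance matrix if the covariances are locally diagonally dominant. For degree $k$, dominance parameter $\alpha$ and local condition number $\kappa_0$, they need $\alpha\kappa_0^2=O(1/k)$ and a bound on the weights. They ask whether this can be relaxed. We show that, with no assumption on the weights, the exact threshold for every $k$ is
$$\alpha\kappa_0=\frac{1}{\sqrt k+2k^{1/4}}.$$
Below it, noise of size $\gamma$ causes error $\Theta(\gamma)$, however large the graph. At it, the optimal error is $\Theta(\sqrt\gamma)$. Above it, the weights need not be identifiable. If their bound on the weights is kept, the threshold is still $(1+o(1))/\sqrt k$, and beyond it some identifiable models require exponentially many samples for every estimator. This happens even with standardized variables, a well-conditioned covariance matrix and arbitrarily small weights.

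## 1. Introduction

Causal effects are often computed from observational data, and such data are never exact. It is therefore useful to have conditions, checkable on the data, which guarantee that the computed effects can be trusted. We determine how far one such condition extends for *linear structural equation models* (LSEMs) [1].

An LSEM is based on a mixed graph $G=(V,E,F)$ with $n$ vertices, an acyclic set $E$ of directed edges, and a set $F$ of bidirected edges. The observed vector satisfies $X=\Lambda^TX+\eta$, where $\eta\sim\mathcal N(0,\Omega)$. The weight matrix $\Lambda$ is supported on $E$, and the off-diagonal part of $\Omega$ is supported on $F$. The covariance of $X$ is
$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.\tag{1.1}$$
The graph is *bow-free* if no pair of vertices carries both kinds of edge. In that case $\Sigma$ determines $\Lambda$ for almost all parameters [2], and the algorithm of Foygel, Draisma and Drton [4] computes $\Lambda$ one vertex at a time. Each step uses the output of earlier steps, so errors can compound.

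Sankararaman, Louis and Goyal [9] showed that three assumptions prevent this in graphs of degree $k$:

- **(A.1)** The covariance block of the parents of each vertex has condition number at most $\kappa_0$.
- **(A.2)** Three neighbouring blocks are at most $\alpha$ times as large as that block. This is called diagonal dominance.
- **(A.3)** Certain blocks of $\Lambda$ have norm at most $\beta$, and no weight is extremely small.

Their theorem requires, in particular, that $1/(\alpha\kappa_0)>(1+\kappa_0)k$. Their first open problem is to relax these assumptions, especially (A.2). This leads to our question.

> *How much diagonal dominance does robust identifiability require?*

**Our contributions and discussion.** The answer is governed by the product $a=\alpha\kappa_0$.

| | Assumptions | Robust if $1/a$ exceeds | Counterexample if $1/a$ is below |
|---|---|---|---|
| Theorem 1 | (A.1), (A.2) | $\sqrt k+2k^{1/4}$ | $\sqrt k+2k^{1/4}$ |
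| Theorem 2 | (A.1)–(A.3) | $\sqrt k+2\beta+\min\{1,\beta(\sqrt k-1)\}$ | $\sqrt k+2\beta$ |
| Theorem 3 | (A.1)–(A.3), unit variances, well-conditioned $\Sigma$ | as in Theorem 2 | $\sqrt k/(1+\delta)$, for any $\delta>0$ and large $k$ |

Theorem 1 is the main result. It is exact for every $k$ and $\kappa_0$. Its hypotheses involve only $\Sigma$, whereas (A.3) concerns the unknown weights. The same constant marks the limit of both robustness and identifiability, so no other algorithm can do better.

Theorem 2 keeps the full model of [9]. Its positive part applies whenever the theorem of [9] does. Its negative part gives two models whose distributions are exponentially close and whose weights differ by a constant.

The examples for Theorems 1 and 2 let the variances change geometrically along the graph, which [9] permits. Theorem 3 uses a different construction to show that the leading term $\sqrt k$ does not depend on this freedom. It also shows that, for $(1+\delta)/\sqrt k\le a\le1/2$ and large $k$, the worst error amplification is $\exp(\Theta(a^2n))$. For standardized data and fixed large $k$, the sample complexity thus goes from $O(\log n)$ to $\exp(\Omega(n))$ as $a\sqrt k$ goes from $1-\delta$ to $1+\delta$.

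**Related work.** The closest results are those of [9] and its predecessor [8]. The latter proves robustness for bow-free paths with $\alpha\le1/5$ and weights of modulus at most one. The case $k=\beta=1$ of Theorem 2 shows that the sharp constant there is $1/3$. We know of no later improvement of either condition, and of no earlier lower bound on the dominance needed as a function of $k$.

Non-identifiable parameters on bow-free graphs were already known [3], and [8] perturbs such parameters to get an ill-conditioned path on four vertices. Our examples are new in that they satisfy the dominance condition arbitrarily close to its threshold. For semi-Markovian models, Schulman and Srivastava [10] found condition numbers $\Omega(\exp(n^{0.49}))$; see also [5]. Mareis, Sturma and Drton [6] derive influence functions of half-trek estimators for inference in a given model. Our bounds concern the worst case over graphs of all sizes.

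We take from [9] the idea of an induction that treats all edges into a vertex together. The sharp upper bound uses Cauchy's method of majorants. It resembles Worpitzky's theorem on continued fractions [11] and its non-commutative versions [7]. The sample lower bounds use Le Cam's two-point argument.

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{cond}(A)=\|A\|\|A^{-1}\|$. When a vertex $v$ is understood, $P=\operatorname{pa}(v)$ is its set of parents and $S=\operatorname{pa}(P)$ is its set of grandparents. Put
$$\Lambda_v=\Lambda_{P,v},\qquad L_v=\Lambda_{S,P},\qquad s_v=\|\Sigma_{P,P}\|.$$
Empty blocks count as zero. The columns of $L_v$ are the vectors $\Lambda_u$, $u\in P$, padded with zeros.

**Definition 2.1 (Instances).** A bow-free acyclic graph is *$k$-bow-free* if all directed in-degrees and out-degrees are at most $k$. An *instance* on $G$ is a pair $(\Lambda,\Sigma)$ given by (1.1), where $\Lambda$ and $\Omega\succ0$ have the supports prescribed by $G$. It is *identifiable* if no other instance on $G$ has covariance $\Sigma$.

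**Definition 2.2 (Perturbations and errors).** A symmetric matrix $\tilde\Sigma=\Sigma+\mathcal E$ is a *$\gamma$-perturbation* of $\Sigma$ if $|\mathcal E_{uv}|\le\gamma|\Sigma_{uv}|$ for all $u,v$. We measure errors by
$$d(\Lambda,\tilde\Lambda)=\max_v\|\Lambda_v-\tilde\Lambda_v\|,\qquad \operatorname{Rel}(A,\tilde A)=\max_{A_{uv}\ne0}\frac{|A_{uv}-\tilde A_{uv}|}{|A_{uv}|}.$$

For index sets $I,J$ with $|J|\le k$, a $\gamma$-perturbation satisfies
$$\|\mathcal E_{I,J}\|\le\gamma\|\Sigma_{I,J}\|_F\le\gamma\sqrt k\,\|\Sigma_{I,J}\|.\tag{2.1}$$
The relative condition number of [9] is the worst ratio $\operatorname{Rel}(\Lambda,\tilde\Lambda)/\operatorname{Rel}(\Sigma,\tilde\Sigma)$ under small perturbations. If all weights exceed $n^{-2}$ in modulus, a bound $d=O(\gamma)$ makes this ratio $O(n^2)$.

**Definition 2.3 (Close pairs).** Two instances $(\Lambda,\Sigma)$ and $(\Lambda',\Sigma')$ on the same graph are *$\epsilon$-close* if $\Sigma'$ is an $\epsilon$-perturbation of $\Sigma$ and $\mathrm{KL}(\mathcal N(0,\Sigma')\,\|\,\mathcal N(0,\Sigma))\le\epsilon$.

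Such a pair gives a ratio of at least $\operatorname{Rel}(\Lambda,\Lambda')/\epsilon$ for any algorithm that is correct on exact inputs. It also gives a sample lower bound. Suppose an estimator has error below $d(\Lambda,\Lambda')/2$ with probability at least $2/3$ under both instances. Then the two sample distributions have total variation distance at least $1/3$. By Pinsker's inequality, it uses at least $2/(9\epsilon)$ samples.

### 2.1. Background from Prior Work

In a bow-free graph $\Omega_{P,v}=0$. Since $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$, this reads
$$\big(\Sigma_{P,P}-L_v^T\Sigma_{S,P}\big)\Lambda_v=\Sigma_{P,v}-L_v^T\Sigma_{S,v}.\tag{2.2}$$
The *recovery algorithm* solves (2.2) for $\Lambda_v$ in topological order. This is the form of the algorithm of [4] that is analysed in [9].

In our constructions, every pair of vertices without a directed edge gets a bidirected edge. Then $(\Lambda,\Sigma)$, with $\Lambda$ supported on $E$, is an instance exactly when $\Sigma\succ0$ and (2.2) holds at every vertex.

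## 3. Inverse Problem under Diagonal Dominance

We work with the assumptions of [9].

**Model 3.1.** Fix an integer $k\ge1$ and numbers $0<\alpha<1$, $\kappa_0\ge1$ and $0<\beta\le1$. When $k=1$ the parent blocks are scalars, and we take $\kappa_0=1$. The following assumptions refer to every vertex $v$ that has a parent.

- **(A.1)** $\operatorname{cond}(\Sigma_{P,P})\le\kappa_0$.
- **(A.2)** Each of $\|\Sigma_{P,v}\|$, $\|\Sigma_{S,P}\|$ and $\|\Sigma_{S,v}\|$ is at most $\alpha s_v$.
- **(A.3)** $\|L_v\|\le\beta$, and $|\Lambda_{uv}|>n^{-2}$ for all $u\in P$.

Throughout, we write
$$a=\alpha\kappa_0,\qquad a_k=\frac1{\sqrt k+2k^{1/4}}.$$

**Intuition on the threshold.** Assumption (A.2) limits the covariances of a single vertex with its parents and grandparents. The next step of the recursion uses $k$ such vertices together. If their covariance vectors are parallel, the resulting block is $\sqrt k$ times as large, which explains the leading term. The term $2k^{1/4}$ arises because the weights also enter the matrix that (2.2) inverts.

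This section does not use (A.3). Let $\operatorname{err}(\gamma)$ be the infimum, over all estimators $\hat\Lambda(G,\tilde\Sigma)$, of the supremum of $d(\Lambda,\hat\Lambda)$. The supremum is over $k$-bow-free graphs of all sizes, all instances satisfying (A.1) and (A.2), and all $\gamma$-perturbations. The estimator may depend on $k,\alpha,\kappa_0$ and $\gamma$.

> **Theorem 1.** Fix $k,\alpha,\kappa_0$.
> 1. If $a<a_k$, then $\operatorname{err}(\gamma)=\Theta(\gamma)$ as $\gamma\to0$, and the recovery algorithm achieves this rate.
> 2. If $a=a_k$, then every instance satisfying (A.1) and (A.2) is identifiable, and $\operatorname{err}(\gamma)=\Theta(\sqrt\gamma)$ as $\gamma\to0$.
> 3. If $a>a_k$, then some instance satisfying (A.1) and (A.2) is not identifiable, and $\operatorname{err}(0)=\infty$.

Both directions are controlled by the function
$$\phi(z)=\frac{z}{1+\sqrt k\,z+\sqrt k\,z^2},\qquad \phi'(z)=\frac{1-\sqrt k\,z^2}{(1+\sqrt k\,z+\sqrt k\,z^2)^2}.$$
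Its maximum on $[0,\infty)$ is $\phi(k^{-1/4})=a_k$. Let $x:[0,a_k]\to[0,k^{-1/4}]$ be the inverse of its increasing branch. For $0<b\le a_k$, the number $x(b)$ is the smallest nonnegative fixed point of
$$f_b(z)=\frac{b(1+\sqrt k\,z)}{1-b\sqrt k\,z}.\tag{3.1}$$
The denominator is positive there, since $b\sqrt k\,x(b)\le a_kk^{1/4}\le1/3$.

**Lemma 3.2.** *Let $a\le a_k$, $h=\kappa_0\sqrt k\,\gamma<1$ and $t=(1-h)/(1+h)$. Let $(\Lambda,\Sigma)$ satisfy (A.1) and (A.2), and let $\tilde\Sigma$ be a $\gamma$-perturbation.*

*(a) If $a/t\le a_k$, the recovery algorithm is well defined on $\tilde\Sigma$ and has error at most $x(a/t)-x(a)$.*

*(b) The damped algorithm, which uses $\tilde\Sigma_{P,P}/t$ in place of $\tilde\Sigma_{P,P}$ in (2.2), is well defined and has error at most $2\,(x(a)-x(ta))$.*

**Lemma 3.3.** *(a) If $a\le a_k$ and $0<\gamma<1$, then $\operatorname{err}(\gamma)\ge\frac12\big(x(a)-x((1-\gamma)a)\big)$.*

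*(b) If $a>a_k$, then on some $k$-bow-free graph a whole line of weight matrices is compatible with one covariance matrix satisfying (A.1) and (A.2).*

**Proof outline.** We show that the scalar recursion $z\mapsto f_a(z)$ bounds both the weights and their sensitivity to the data. We then build a model on which (2.2) is exactly this scalar recursion. For $a>a_k$ the map $f_a$ has no nonnegative fixed point, and its orbit can be made to land on the pole.

**Proof of Theorem 1.** On $(0,a_k)$ the function $x$ is smooth and has positive derivative. Since $1-t=\Theta(\gamma)$, Lemmas 3.2(a) and 3.3(a) give part 1.

The zero of $\phi'$ at $k^{-1/4}$ is simple, so $x(a_k)-x(a_k-\epsilon)=\Theta(\sqrt\epsilon)$. Lemmas 3.2(b) and 3.3(a) therefore give the rate in part 2. Identifiability is Lemma 3.2(a) with $\gamma=0$. Part 3 follows from Lemma 3.3(b). ∎

### 3.1. Proof of Lemma 3.2

For matrices $Y,Y'$ and numbers $0\le y\le y'$, write
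$$(Y,Y')\lhd(y,y')\quad\text{if}\quad\|Y\|\le y\ \text{ and }\ \|Y'-Y\|\le y'-y.$$
This implies $\|Y'\|\le y'$. The relation is unaffected by negating or transposing both matrices, and it respects sums. It also respects products: if $(Z,Z')\lhd(z,z')$, then
$$\|Y'Z'-YZ\|\le(y'-y)z'+y(z'-z)=y'z'-yz.$$
Summing the Neumann series gives, for square matrices and $y'<1$,
$$\big((I-Y)^{-1},(I-Y')^{-1}\big)\lhd\Big(\frac1{1-y},\frac1{1-y'}\Big).\tag{3.2}$$

A *system* assigns to each vertex $v$ with parents a $P\times P$ matrix $M$, an $S\times P$ matrix $Q$, and vectors $p\in\mathbb R^P$ and $r\in\mathbb R^S$. Its *solution* is defined in topological order by
$$\Lambda_v=(I-ML_v^TQ)^{-1}M(p-L_v^Tr),\tag{3.3}$$
provided the inverses exist.

**Claim 3.4.** *Suppose two systems satisfy $(M,M')\lhd(\kappa_1,\kappa_2)$ and $(p,p'),(Q,Q'),(r,r')\lhd(\alpha_1,\alpha_2)$ at every vertex. Put $b_j=\alpha_j\kappa_j$, and assume $0<b_1\le b_2\le a_k$. Then both solutions exist, and $(\Lambda_v,\Lambda'_v)\lhd(x(b_1),x(b_2))$ for all $v$.*

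*Proof.* Write $x_j=x(b_j)$, and use induction in topological order. The claim is trivial at sources. The matrices $L_v$ and $L_v'-L_v$ have at most $k$ columns, of norms at most $x_1$ and $x_2-x_1$ respectively. Bounding by the Frobenius norm gives $(L_v,L'_v)\lhd(\sqrt k\,x_1,\sqrt k\,x_2)$. Hence
$$\big(ML_v^TQ,\ M'L_v'^{\,T}Q'\big)\lhd\big(b_1\sqrt k\,x_1,\ b_2\sqrt k\,x_2\big),$$
and the last number is at most $1/3$. So both inverses exist. Applying (3.2) and the sum and product rules to (3.3) yields
$$(\Lambda_v,\Lambda'_v)\lhd\big(f_{b_1}(x_1),f_{b_2}(x_2)\big)=(x_1,x_2).\qquad∎$$

Equation (2.2) is the system
$$M=s_v\Sigma_{P,P}^{-1},\qquad p=\Sigma_{P,v}/s_v,\qquad Q=\Sigma_{S,P}/s_v,\qquad r=\Sigma_{S,v}/s_v.$$
Define $\tilde M,\tilde p,\tilde Q,\tilde r$ from $\tilde\Sigma$ in the same way, keeping the same $s_v$. By (2.1) and (A.2),
$$\|\mathcal E_{P,P}\|\le hs_v/\kappa_0,\qquad \|\mathcal E_{P,v}\|,\ \|\mathcal E_{S,P}\|,\ \|\mathcal E_{S,v}\|\le h\alpha s_v.\tag{3.4}$$
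We have $\|M\|\le\kappa_0$ and $\tilde M=(I+M\mathcal E_{P,P}/s_v)^{-1}M$. Therefore
$$(M,\tilde M)\lhd\Big(\kappa_0,\frac{\kappa_0}{1-h}\Big),\qquad(p,\tilde p),\ (Q,\tilde Q),\ (r,\tilde r)\lhd\big(\alpha,\alpha(1+h)\big).$$
Claim 3.4 with $(b_1,b_2)=(a,a/t)$ proves (a).

The damped algorithm solves the system $(t\tilde M,\tilde p,\tilde Q,\tilde r)$. Compare the intermediate system $(tM,p,Q,r)$ first with this system and then with $(M,p,Q,r)$. In both comparisons Claim 3.4 applies with $(b_1,b_2)=(ta,a)$. The triangle inequality proves (b). ∎

**Remark 3.5 (Samples).** The proof uses the perturbation only through (3.4). Suppose all variances are one and every entry of $\mathcal E$ has modulus at most $\xi$. Then $s_v\ge1$ and each block has at most $k^3$ entries, so (3.4) holds with $h=\kappa_0k^{3/2}\xi/\alpha$. Fix $k,\alpha,\kappa_0$ with $a<a_k$. By Bernstein's inequality and a union bound, $O(\xi^{-2}\log n)$ samples give error $O(\xi)$ with high probability, for all small $\xi$.

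### 3.2. Layered Instances

Let $C$ be a positive definite matrix with unit diagonal, indexed by $0,\dots,\ell$. Put $\rho_i=C_{i-1,i}$ and $R_i=-C_{i-2,i}$, with $\rho_0=R_1=0$. Suppose $y_0=0$ and
$$y_i(1-\rho_{i-1}y_{i-1})=\rho_i+R_iy_{i-1}\qquad(1\le i\le\ell).\tag{3.5}$$
Consider the graph with layers $0,\dots,\ell$ of $k$ vertices each, and with all edges from each layer to the next.

**Claim 3.6.** *Let $0<\tau\le k^{1/4}$, and suppose $|\rho_i|\le a\tau$ and $|R_i|\le a\sqrt k$ for all $i$. Then this graph carries an instance satisfying (A.1) and (A.2) in which every edge into layer $i$ has weight $\tau y_i/k$. For $v$ in layer $i$ we have $\|L_v\|=\tau|y_{i-1}|$. The covariance does not depend on $y$. For fixed $\tau$, the map from $C$ to the covariance preserves $\gamma$-perturbations and KL divergences.*

*Proof.* On the path $0\to1\to\dots\to\ell$, set $\bar\Sigma_{ij}=\tau^{i+j}C_{ij}$ and $\bar\Lambda_{i-1,i}=\tau y_i$. Equation (2.2) at $i$ is (3.5) multiplied by $\tau^{2i-1}$, so this is an instance.

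Replace each vertex by $k$ vertices using Lemma 7.1, with $c_i=\kappa_0\tau^{2i}$. For $v$ in layer $i$, the block $\Sigma_{P,P}$ has the eigenvalue $\tau^{2i-2}$ once and the eigenvalue $\kappa_0\tau^{2i-2}$ a further $k-1$ times. So (A.1) holds and $s_v=\kappa_0\tau^{2i-2}$. Moreover,
$$\frac{\|\Sigma_{P,v}\|}{s_v}=\frac{\tau|\rho_i|}{\kappa_0\sqrt k},\qquad\frac{\|\Sigma_{S,P}\|}{s_v}=\frac{|\rho_{i-1}|}{\kappa_0\tau},\qquad\frac{\|\Sigma_{S,v}\|}{s_v}=\frac{|R_i|}{\kappa_0\sqrt k}.$$
Each ratio is at most $\alpha$; the first bound uses $\tau^2\le\sqrt k$. The other assertions follow from Lemma 7.1, since rescaling variables changes neither relative perturbations nor KL divergences. ∎

### 3.3. Proof of Lemma 3.3

Take $\tau=k^{1/4}$, $\rho=a\tau$ and $R=a\sqrt k$. If $a\le a_k$, then $R+2\rho^2<R+2\rho=a/a_k\le1$. By continuity, $R+2\rho^2<1$ also holds for $a$ slightly above $a_k$. In part (b) we may decrease $\alpha$, so we assume this inequality in both parts.

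Lemma 7.2 gives, in every dimension, a positive definite matrix $C$ with unit diagonal, first off-diagonal $\rho$ and second off-diagonal $-R$. For $\theta\in[0,1]$, the matrix $C_\theta=\theta C+(1-\theta)I$ meets the bounds of Claim 3.6. With $z_i=k^{-1/4}y_i$, equation (3.5) for $C_\theta$ becomes
$$z_0=0,\qquad z_i=f_{\theta a}(z_{i-1}),$$
as long as the denominators are nonzero. For $v$ in layer $i$ we then have $\Lambda_v=z_i\mathbf 1/\sqrt k$.

**Proof of (a).** For $\theta>0$, the map $f_{\theta a}$ is increasing on $[0,x(\theta a)]$, and its only fixed point there is the right endpoint. So $z_i$ increases to $x(\theta a)$. As $\ell\to\infty$, the weights into the last layer for $\theta=1$ and for $\theta=1-\gamma$ approach distance $x(a)-x((1-\gamma)a)$. The second covariance is a $\gamma$-perturbation of the first and of itself. On this input, any estimator errs by at least half the distance on one of the two instances.

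**Proof of (b).** Define polynomials in $\theta$ by $A_0=0$, $B_0=1$ and
$$A_i=\theta a\,(B_{i-1}+\sqrt k\,A_{i-1}),\qquad B_i=B_{i-1}-\theta a\sqrt k\,A_{i-1}.$$
If $B_0,\dots,B_i$ are positive, then $z_i=A_i/B_i\ge0$ and $B_{i+1}/B_i=1-\theta a\sqrt k\,z_i$.

For $0\le z<1/(a\sqrt k)$,
$$f_a(z)-z=\frac{(a-\phi(z))(1+\sqrt k\,z+\sqrt k\,z^2)}{1-a\sqrt k\,z}\ge a-a_k>0.$$
So at $\theta=1$ the orbit leaves this interval, and $B_m(1)\le0$ for some $m$. At $\theta=0$, all $B_i$ equal one. Let $\theta$ be the least number in $(0,1]$ at which one of $B_1,\dots,B_m$ vanishes, and let $\ell$ be the least index with $B_\ell(\theta)=0$. Then $B_0,\dots,B_{\ell-1}$ are positive. Hence $y_1,\dots,y_{\ell-1}$ are defined, and $\theta\rho\,y_{\ell-1}=\theta a\sqrt k\,z_{\ell-1}=1$.

Use $C_\theta$ on the indices $0,\dots,\ell-1$, and make index $\ell$ uncorrelated with all the others. Equation (3.5) at $i=\ell$ now reads $y_\ell\cdot0=0$. By Claim 3.6, every real $y_\ell$ gives an instance, and all of them have the same covariance. ∎

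## 4. Inverse Problem with Normalized Parameters

We now impose (A.3) as well. For $\beta<1$, Theorem 1 of [9] proves robustness when
$$a\beta<0.99\quad\text{and}\quad\frac{a}{1-a\beta}\Big(1+\frac{\kappa_0(1+\beta)}{1-a\beta}\Big)<\frac{0.99}{k}.$$
These inequalities imply $ak(2+\beta)<1-a\beta$, and hence $a(\sqrt k+2\beta+1)<1$. So they imply the hypothesis of part 1 below.

> **Theorem 2.** Fix $k,\alpha,\kappa_0,\beta$. All constants below depend only on these parameters.
> 1. Suppose $a\big(\sqrt k+2\beta+\min\{1,\beta(\sqrt k-1)\}\big)<1$. There is $\gamma_0>0$ such that, for $\gamma\le\gamma_0$, the recovery algorithm has error $O(\gamma)$ on every $\gamma$-perturbation of every $k$-bow-free instance satisfying (A.1)–(A.3).
> 2. Suppose $a(\sqrt k+2\beta)>1$. There is $c>0$ such that, for all large $n$, some $k$-bow-free graph on $n$ vertices carries two $e^{-cn}$-close identifiable instances satisfying (A.1)–(A.3), with $d(\Lambda,\Lambda')\ge c$ and $\operatorname{Rel}(\Lambda,\Lambda')\ge c$.

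The positive part rests on an estimate for a single step.

**Lemma 4.1.** *Let $(\Lambda,\Sigma)$ satisfy (A.1) and (A.2), with $\|L_v\|\le\beta<1/a$. Then $\|\Lambda_v\|\le b_0:=a(1+\beta)/(1-a\beta)$.*

*Further, let $\tilde\Sigma$ be a $\gamma$-perturbation, let $h=\kappa_0\sqrt k\,\gamma$, and let $\tilde L$ be an $S\times P$ matrix with $\|\tilde L\|\le\tilde\beta$. If the denominator below is positive, then (2.2) with $\tilde\Sigma$ and $\tilde L$ has a unique solution $\tilde\Lambda_v$, and*
$$\|\tilde\Lambda_v-\Lambda_v\|\le(1+\|\Lambda_v\|)\,\frac{a\|\tilde L-L_v\|+h(1+\tilde\beta)}{1-a\tilde\beta-h(1+\tilde\beta)}.\tag{4.1}$$

Taking $\gamma=0$ and using induction shows that, when $a\beta<1$, every instance satisfying (A.1)–(A.3) is identifiable.

**Proof outline.** Under the first hypothesis, (4.1) is a contraction. Under the second, the recursion (3.5) can have a repelling fixed point within the range allowed by (A.3). We steer one instance onto this point and let the other miss it by an exponentially small amount.

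### 4.1. Proof of Theorem 2

**Proof of part 1.** The hypothesis gives $a\beta<1$. If $v$ has a child $w$, then $\Lambda_v$ is a column of $L_w$ up to zero padding. So $\|\Lambda_v\|\le b:=\min\{\beta,b_0\}$ at every non-sink $v$. We claim that
$$g:=\frac{a\sqrt k\,(1+b)}{1-a\beta}<1.$$
If the minimum in the hypothesis is $\beta(\sqrt k-1)$, the hypothesis reads $a\sqrt k(1+\beta)<1-a\beta$, which suffices. Otherwise it reads $a(\sqrt k+1+\beta)<1-a\beta$. This gives $\sqrt k\,b_0<1+\beta$, and hence $a\sqrt k(1+b_0)<1-a\beta$.

Choose $K$ with $gK+(1+b)(1+\beta)/(1-a\beta)<K$. We show by induction that, for small $h$, the error at every non-sink is at most $Kh$. If this holds at the parents of $v$, then $\|\tilde L_v-L_v\|\le\sqrt k\,Kh$, and we may take $\tilde\beta=\beta+\sqrt k\,Kh$. For a non-sink $v$, the right side of (4.1) divided by $h$ is at most
$$(1+b)\,\frac{a\sqrt k\,K+1+\tilde\beta}{1-a\tilde\beta-h(1+\tilde\beta)}.$$
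This expression does not depend on the instance or the vertex, and its limit as $h\to0$ is less than $K$. The induction therefore goes through for all sufficiently small $h$. At a sink, the same estimate with $b_0$ in place of $b$ gives error at most $(1+b_0)Kh$.

**Proof of part 2.** By decreasing $\alpha$ we may assume $a\beta<1$, which ensures identifiability. Choose $\tau\in(0,\beta)$ with $a(\sqrt k+2\tau)>1$, and put
$$\rho=\frac{\tau}{\sqrt k+2\tau}<a\tau,\qquad R_*=1-2\rho=\frac{\sqrt k}{\sqrt k+2\tau}<a\sqrt k.$$
Since $R_*+2\rho^2<1$, Lemma 7.2 gives matrices $C\succeq\mu I$ with $\rho_i=\rho$ and $R_i=R_*$, where $\mu>0$ does not depend on $\ell$. Let
$$\epsilon=\min\{\mu/4,\ R_*/2,\ a\sqrt k-R_*\}.$$
Moving each $R_i$ anywhere in $[R_*-\epsilon,R_*+\epsilon]$ changes $C$ by at most $2\epsilon$ in norm. The resulting matrix is at least $(\mu/2)I$ and meets the bounds of Claim 3.6.

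Choose $Y>1$ so close to $1$ that $\tau Y\le\beta$ and
$$R_Y:=1-\rho(Y+1/Y)\in[R_*-\epsilon/2,\ R_*].$$
Note that $\rho Y<1$. Equation (3.5) is now $y_i=\psi_{R_i}(y_{i-1})$, where $\psi_R(y)=(\rho+Ry)/(1-\rho y)$. For $R\ge0$ this map is increasing and convex on $[0,Y]$. Also,
$$\psi_{R_*+\epsilon}(y)-y=\frac{\rho(y-1)^2+\epsilon y}{1-\rho y},\qquad\psi_{R_Y}(y)-y=\frac{\rho(y-Y)(y-1/Y)}{1-\rho y}.\tag{4.2}$$

*The first instance.* Let $y_i=\min\{\psi_{R_*+\epsilon}(y_{i-1}),Y\}$. The first expression in (4.2) has a positive minimum on $[0,Y]$. So the sequence increases from $y_1=\rho$ and first equals $Y$ at an index $m\ge2$ that does not depend on $\ell$.

This sequence solves (3.5) with $R_i=R_*+\epsilon$ for $2\le i<m$, with $R_i=R_Y$ for $i>m$, and with a suitable $R_m\in[R_Y,R_*+\epsilon]$. Such an $R_m$ exists because $\psi_{R_Y}(y_{m-1})\le Y\le\psi_{R_*+\epsilon}(y_{m-1})$.

*The second instance.* Write $\psi=\psi_{R_Y}$. By (4.2), $\psi(1)<1$ and $\psi(Y)=Y$, so $\psi^{-1}$ maps $[1,Y)$ into itself. By convexity,
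$$\frac{Y-\psi(y)}{Y-y}\ge\Gamma:=\frac{Y-\psi(1)}{Y-1}>1\qquad(1\le y<Y).$$
Set $y'_\ell=1$ and $y'_{i-1}=\psi^{-1}(y'_i)$ for $i=\ell,\dots,m+2$. Set $y'_i=y_i$ for $i\le m$. Then $0<Y-y'_{m+1}=O(\Gamma^{-\ell})$. The sequence $y'$ solves (3.5) after the single change
$$R'_{m+1}=R_Y-(Y-y'_{m+1})\,\frac{1-\rho Y}{Y}.$$
For large $\ell$ this value lies in the allowed interval.

*Comparison.* The two matrices $C$ differ in one symmetric pair of entries. These entries have modulus at least $R_*/2$ and change by $O(\Gamma^{-\ell})$. By Lemma 7.3 and Claim 3.6, the two instances are $O(\Gamma^{-\ell})$-close.

Take $\ell=\lfloor n/k\rfloor-1$, and add independent variables without directed edges to reach $n$ vertices. All $y_i$ and $y'_i$ with $i\ge1$ lie in $[\rho,Y]$. Hence $\|L_v\|\le\tau Y\le\beta$, and all weights are at least $\tau\rho/k$. So (A.3) holds for large $n$. The last layer gives $d(\Lambda,\Lambda')\ge\tau(Y-1)/\sqrt k$ and $\operatorname{Rel}(\Lambda,\Lambda')\ge1-1/Y$. ∎

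**Remark 4.2.** The gap between the two parts closes if the weights are bounded vertex by vertex. Replace $\|L_v\|\le\beta$ by $\|\Lambda_v\|\le b$ for all $v$, where $0<b\le k^{-1/4}$. The threshold is then exactly $a\sqrt k\,(1+2b)=1$. To see this, put $\beta=b\sqrt k$. The proof of part 1 needs only $a\beta<1$ and $g<1$. The proof of part 2 works for all $\beta\le k^{1/4}$, and its instances have $\|\Lambda_v\|\le\tau Y/\sqrt k\le b$.

### 4.2. Proof of Lemma 4.1

Multiply $\Sigma$ and $\tilde\Sigma$ by $\kappa_0/s_v$, which does not affect (2.2). Now $\Sigma_{P,P}\succeq I$, and the three blocks in (A.2) have norm at most $a$. By (2.1), the four corresponding blocks of $\mathcal E$ have norm at most $h$.

The matrix in (2.2) has least singular value at least $1-a\beta$, and the right side has norm at most $a(1+\beta)$. This gives the bound $b_0$.

Similarly, $\tilde A=\tilde\Sigma_{P,P}-\tilde L^T\tilde\Sigma_{S,P}$ has least singular value at least $1-h-\tilde\beta(a+h)$, which is the denominator in (4.1). Subtracting the two versions of (2.2) gives
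$$\begin{aligned}\tilde A(\tilde\Lambda_v-\Lambda_v)={}&-(\tilde L-L_v)^T(\Sigma_{S,v}-\Sigma_{S,P}\Lambda_v)\\&+(\mathcal E_{P,v}-\mathcal E_{P,P}\Lambda_v)-\tilde L^T(\mathcal E_{S,v}-\mathcal E_{S,P}\Lambda_v).\end{aligned}$$
Taking norms proves (4.1). ∎

## 5. Standardized Data with Small Weights

One might hope to escape the previous examples by standardizing the variables, by requiring all of $\Sigma$ to be well conditioned, and by making $\beta$ very small. Even together, these restrictions do not change the leading term of the threshold.

> **Theorem 3.** For every $\delta>0$ there are $k_0,c,K>0$ with the following property. Let $k\ge k_0$, $\kappa_0\ge1$, $0<\beta\le1$ and $(1+\delta)/\sqrt k\le a\le1/2$.
> 1. For all large $n$, some $k$-bow-free graph on $n$ vertices carries two $e^{-ca^2n}$-close instances satisfying (A.1)–(A.3). Both covariance matrices have unit diagonal and condition number at most $K\kappa_0$. Moreover $\operatorname{Rel}(\Lambda,\Lambda')=1$, and $d(\Lambda,\Lambda')$ has a positive lower bound independent of $n$.
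> 2. Let two instances on the same $k$-bow-free graph on $n$ vertices satisfy (A.1)–(A.3), with $\Sigma'$ a $\gamma$-perturbation of $\Sigma$. Then $d(\Lambda,\Lambda')\le46\,\kappa_0\sqrt{kn}\;e^{144a^2n}\,\gamma$.

The construction starts from a graph $H_T$ of degree two. It has a main path $m_0\to m_1\to\dots\to m_{5T+1}$. For each $j\in\{0,5,\dots,5(T-1)\}$ it also has a side path
$$m_{j+1}\to o_{j+2}\to o_{j+3}\to o_{j+4}\to m_{j+5}.$$
The subscript of a vertex is its *level*. Each level has at most two vertices. At most two directed paths of length two end at any vertex, and they have different starting points.

Given $\epsilon>0$, let $\nu_v=\epsilon^2$ at the side vertices $o_i$, let $\nu_v=1+\epsilon^2$ at the merging vertices $m_{j+5}$, and let $\nu_v=1$ elsewhere.

**Lemma 5.1.** *For each $\epsilon\in(0,1/2]$ there are $\mu,\zeta_0\in(0,1)$ and $\Gamma>1$ such that, for all $T\ge1$ and $0<\zeta\le\zeta_0$, the graph $H_T$ carries two $\Gamma^{-T}$-close instances with the following properties.*

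*(a) Every weight of the first is $\zeta$. The weights of the second lie in $[\zeta,2\zeta]$, and one of them equals $2\zeta$.*

*(b) Both covariance matrices have unit diagonal and eigenvalues in $[\mu,1/\mu]$.*

*(c) In both instances, every vertex $v$ with parents satisfies*
$$\Sigma_{P,P}=I,\qquad\|\Sigma_{P,v}\|,\ \|\Sigma_{S,P}\|,\ \|L_v\|\le3\zeta,\qquad\|\Sigma_{S,v}\|^2\le\nu_v.$$

**Proof outline.** On a standardized path with vanishing weights, each step multiplies the error by a correlation, so the error cannot grow. We let the main path carry the error almost without loss, while each side path carries a faint copy of it. Recombining the two gains a factor $\sqrt{1+\epsilon^8}$. We then replace each vertex $v$ by about $\nu_v/a^2$ vertices to obtain (A.2). The side paths increase the degree only by a factor $1+\epsilon^2$.

### 5.1. Proof of Theorem 3

**Proof of part 1.** Choose an integer $q\ge2$ such that $\epsilon=1/q$ satisfies $(1+\epsilon^2)/(1-\epsilon^2)^2\le1+\delta$. Put
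$$N=\max\Big\{q^2,\ \big\lceil(qa(1-\epsilon^2))^{-2}\big\rceil\Big\},\qquad\zeta=\min\{\zeta_0,\ \beta/3,\ a/4\}.$$
Apply Lemma 7.1 to both instances of Lemma 5.1, using the integers $N_i=q^2N\nu_i\ge N$ and
$$c_i=1+(\kappa_0-1)\frac{1-1/N}{1-1/N_i}.$$
These numbers satisfy $\max\{1,\kappa_0(1-\epsilon^2)\}\le c_i\le\kappa_0$.

*Degrees.* In $H_T$, the sum of $\nu$ over the parents of a vertex is at most $1+\epsilon^2$, and the same holds for its children. So the new degrees are at most
$$k':=(q^2+1)N\le\frac{1+\delta}{a^2}+q^2(q^2+1)\le\frac{k}{1+\delta}+q^2(q^2+1).$$
This is at most $k$ once $k\ge k_0(\delta)$. Also $k'=O_\delta(a^{-2})$.

*Assumptions.* The eigenvalues of each $\Sigma_{P,P}$ are $1$ and some of the $c_i$. So (A.1) holds and $\alpha s_v\ge a(1-\epsilon^2)$. Assumption (A.2) follows from
$$\|\Sigma_{S,v}\|\le\frac1{q\sqrt N}\le a(1-\epsilon^2),\qquad\|\Sigma_{P,v}\|,\ \|\Sigma_{S,P}\|\le3\zeta\le a(1-\epsilon^2).$$
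We have $\|L_v\|\le3\zeta\le\beta$, and every weight is at least $\zeta/k$. This gives (A.3) for large $n$.

*Standardization.* Every variable has the same variance,
$$1/N_i+c_i(1-1/N_i)=1+(\kappa_0-1)(1-1/N).$$
Dividing both covariance matrices by this number affects none of the properties above. Their condition numbers are at most $\kappa_0/\mu^2$.

*Size and separation.* The graph $H_T$ has at most $10T$ vertices, and each $N_i$ is at most $k'$. Take $T=\lfloor n/(10k')\rfloor$, which is $\Omega_\delta(a^2n)$ for large $n$. Add independent standard variables to reach $n$ vertices. The two instances are $\Gamma^{-T}$-close. By Lemma 5.1(a), $\operatorname{Rel}(\Lambda,\Lambda')=1$ and $d(\Lambda,\Lambda')\ge\zeta/\sqrt k$.

**Proof of part 2.** Put $e_v=\|\Lambda_v-\Lambda'_v\|$ and $h=\kappa_0\sqrt k\,\gamma$. In Lemma 4.1 we have $b_0\le2$. We claim that
$$e_v\le12a\|L'_v-L_v\|+32h.$$
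For $h\le1/8$ this follows from (4.1) with $\tilde\beta=1$, since the denominator is at least $1/4$. For $h>1/8$ it follows from $e_v\le2b_0\le4$.

Number the vertices topologically, and let $W_v=\sum_{u\le v}e_u^2$. Since $\|L'_v-L_v\|^2\le W_{v-1}$,
$$W_v\le(1+288a^2)W_{v-1}+2048h^2.$$
Hence $d(\Lambda,\Lambda')^2\le W_n\le2048\,nh^2e^{288a^2n}$. ∎

### 5.2. Proof of Lemma 5.1

**Step 1: a reference covariance.** We assign a unit vector $\xi(v)$ to each vertex. Choose $\xi(m_0)$ and $\xi(m_1)$ arbitrarily. For $j=0,5,\dots,5(T-1)$ in turn, put $\mathbf e=\xi(m_j)$ and $\mathbf f=\xi(m_{j+1})$. Take orthonormal vectors $\mathbf g_1,\mathbf g_2,\mathbf g_3$ orthogonal to all earlier vectors, and set
$$\xi(m_{j+2})=\xi(m_{j+4})=\mathbf e,\qquad\xi(m_{j+3})=\xi(m_{j+5})=\mathbf f,\qquad\xi(m_{j+6})=\frac{\mathbf e+\epsilon^4\mathbf g_1}{\sqrt{1+\epsilon^8}},$$
$$\xi(o_{j+2})=\epsilon\mathbf e+\epsilon\mathbf g_1+\sqrt{1-2\epsilon^2}\,\mathbf g_2,\qquad\xi(o_{j+3})=\epsilon\mathbf f+\sqrt{1-\epsilon^2}\,\mathbf g_3,\qquad\xi(o_{j+4})=\mathbf g_1.$$
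The inner products of each vertex with its grandparents are as follows.

| Vertex | Grandparents | Inner products |
|---|---|---|
| $m_{j+2},\ m_{j+3},\ m_{j+4}$ | $m_j,\ m_{j+1},\ m_{j+2}$ respectively | $1$ |
| $o_{j+2},\ o_{j+3},\ o_{j+4}$ | $m_j,\ m_{j+1},\ o_{j+2}$ respectively | $\epsilon$ |
| $m_{j+5}$ | $m_{j+3}$ and $o_{j+3}$ | $(1,\epsilon)$ |
| $m_{j+6}$ | $m_{j+4}$ and $o_{j+4}$ | $(1,\epsilon^4)/\sqrt{1+\epsilon^8}$ |

In each case the last column has squared norm $\nu_v$.

Choose $\theta\in(0,1)$ with $\Gamma:=\theta^{15}\sqrt{1+\epsilon^8}>1$. For vertices $u,v$ at levels $i,i'$, define
$$C_{uv}=\theta^{1+|i-i'|}\cos\!\big(\tfrac\pi2(i-i')\big)\,\langle\xi(u),\xi(v)\rangle+(1-\theta)\mathbf 1[u=v].$$
The kernels $\theta^{|i-i'|}$ and $\cos(\frac\pi2(i-i'))$ are positive semidefinite. By the Schur product theorem, $C\succeq(1-\theta)I$. Bounding absolute row sums gives $\|C\|\le4/(1-\theta)$.

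The matrix $C$ has unit diagonal. It vanishes between adjacent levels and between the two parents of each merging vertex. For a grandparent $w$ of $v$, put
$$R_{wv}:=-C_{wv}=\theta^3\langle\xi(w),\xi(v)\rangle\in(0,1).$$

**Step 2: a growing difference.** Start with $\Delta_{m_0m_1}=\Delta_0>0$. For every other edge $u\to v$, define
$$\Delta_{uv}=\sum_{w\in\operatorname{pa}(u)}\Delta_{wu}R_{wv}>0.\tag{5.1}$$
By the table, the two edges into $m_{j+5}$ receive $\theta^{12}$ and $\theta^{12}\epsilon^4$ times $\Delta_{m_jm_{j+1}}$. Therefore
$$\Delta_{m_{j+5}m_{j+6}}=\theta^{15}\,\frac{1+\epsilon^8}{\sqrt{1+\epsilon^8}}\,\Delta_{m_jm_{j+1}}=\Gamma\,\Delta_{m_jm_{j+1}}.$$
Choose $\Delta_0$ so that the largest $\Delta_{uv}$ equals $\zeta$. Then $\Delta_0\le\zeta\Gamma^{-T}$. Set $\Lambda_{uv}=\zeta$ and $\Lambda'_{uv}=\zeta+\Delta_{uv}$ on every edge. This gives (a).

**Step 3: exact covariances.** We obtain $\Sigma$ from $C$ by changing, symmetrically, the entries whose indices are joined by a directed path of length one or two. Set $\Sigma_{m_0m_1}=\zeta$. Then process the vertices $u\ne m_0$ in topological order. All sums below are over $w\in\operatorname{pa}(u)$. Put $D_u=1-\sum_w\Lambda'_{wu}\Sigma_{wu}$, and for each child $v$ of $u$ set
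$$\Sigma_{uv}=\zeta\Big(1-D_u\sum_wR_{wv}\Big),\qquad\Sigma_{wv}=\zeta\Sigma_{wu}-D_uR_{wv}\quad(w\in\operatorname{pa}(u)).\tag{5.2}$$
No entry is assigned twice, because a path of length two is determined by its endpoints.

If $u,u'$ are distinct parents of $v$ and $w\in\operatorname{pa}(u)$, then $\Sigma_{uu'}=\Sigma_{wu'}=0$. So $\Sigma_{P,P}=I$, and row $u$ of (2.2), for a weight matrix $B$, reduces to
$$\Big(1-\sum_wB_{wu}\Sigma_{wu}\Big)B_{uv}=\Sigma_{uv}-\sum_wB_{wu}\Sigma_{wv}.\tag{5.3}$$
For $B=\Lambda$, both sides equal $\zeta-\zeta^2\sum_w\Sigma_{wu}$. For $B=\Lambda'$ and $u\ne m_0$, equations (5.1) and (5.2) turn the right side into
$$\zeta-\zeta(1-D_u)+D_u\sum_w\Delta_{wu}R_{wv}=D_u(\zeta+\Delta_{uv}),$$
which is the left side. Thus $\Lambda$ satisfies every equation, and $\Lambda'$ fails only on the edge $m_0\to m_1$.

To repair this, let $\Sigma'$ agree with $\Sigma$ except for the symmetric pairs of entries
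$$\Sigma'_{m_0m_1}=\zeta+\Delta_0,\qquad\Sigma'_{m_0v}=\Sigma_{m_0v}+\Delta_0\Lambda'_{m_1v}\quad(v\in\{m_2,o_2\}).$$
Now $\Lambda'$ satisfies the equation of the first edge. The only other equations affected are those of the two edges $m_1\to v$. Both sides of each decrease by $\Lambda'_{m_0m_1}\Delta_0\Lambda'_{m_1v}$. Hence $(\Lambda',\Sigma')$ satisfies (2.2) everywhere.

**Step 4: estimates.** Take $\zeta_0\le1/4$. We claim that $|\Sigma_{uv}|\le2\zeta$ on every edge. If this holds on the edges into $u$, then $|1-D_u|\le8\zeta^2\le1/2$. So $D_u\sum_wR_{wv}\in[0,3]$, and (5.2) gives the claim for the edges out of $u$.

It follows that $\Sigma$ and $\Sigma'$ differ from $C$ by at most $2\zeta$ on edges, and by at most $12\zeta^2$ on the endpoints of paths of length two. At most eight entries change in any row. So (b) holds with $\mu=(1-\theta)/5$ when $\zeta_0$ is small.

In both instances, each of $\Sigma_{P,v}$, $\Sigma_{S,P}$ and $L_v$ has at most two nonzero entries, of modulus at most $2\zeta$. For small $\zeta_0$ we also have
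$$\|\Sigma_{S,v}\|\le\theta^3\sqrt{\nu_v}+17\zeta^2\le\sqrt{\nu_v}.$$
This proves (c).

Finally, in passing from $\Sigma$ to $\Sigma'$, the entry $\Sigma_{m_0m_1}=\zeta$ changes by at most $\zeta\Gamma^{-T}$. The other two modified entries have modulus at least $\theta^3\epsilon-10\zeta^2$ and change by at most $2\zeta^2\Gamma^{-T}$. For small $\zeta_0$, the matrix $\Sigma'$ is therefore a $\Gamma^{-T}$-perturbation of $\Sigma$. Lemma 7.3 bounds the KL divergence by $3\zeta^2\Gamma^{-2T}/\mu^2\le\Gamma^{-T}$. All conditions on $\zeta_0$ depend only on $\epsilon$. ∎

## 6. Conclusion

Assumptions (A.1) and (A.2) guarantee identifiability exactly when $\alpha\kappa_0\le1/(\sqrt k+2k^{1/4})$. They guarantee error linear in the noise exactly when the inequality is strict. Bounding the weights, standardizing the variables and requiring a well-conditioned covariance matrix affect only the lower-order terms of this threshold.

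Two of those terms remain undetermined. Under (A.3) with $k\ge2$, our bounds on the critical value of $1/(\alpha\kappa_0)$ differ by at most one. For standardized data with $k\ge2$, we have found only its leading term $\sqrt k$.

## 7. Technical Lemmas

**Lemma 7.1 (Replacing vertices by groups).** *Let $(\bar\Lambda,\bar\Sigma)$ be an instance on a bow-free graph $H$ in which no parent of a vertex is also its grandparent. Choose integers $N_i\ge1$ and numbers $c_i>0$. Replace each vertex $i$ by a group of $N_i$ vertices, and each edge $i\to j$ by all edges from group $i$ to group $j$.*

*Let the columns of $U$ be the indicator vectors of the groups, normalized to unit length. Let $\Pi$ be block diagonal with blocks $c_i(I-\mathbf 1\mathbf 1^T/N_i)$. Put*
$$\Lambda=U\bar\Lambda U^T,\qquad\Sigma=U\bar\Sigma U^T+\Pi.$$

*(a) This is an instance, with weights $\bar\Lambda_{ij}/\sqrt{N_iN_j}$.*

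*(b) For a set $J$ of vertices of $H$, consider the principal block of $\Sigma$ on the groups in $J$. Its eigenvalues are those of $\bar\Sigma_{J,J}$, together with $c_i$ repeated $N_i-1$ times for each $i\in J$.*

*(c) For $v$ in group $i$, the norms of $\Sigma_{S,P}$ and $L_v$ equal the corresponding norms at $i$ in $H$. The norms of $\Sigma_{P,v}$, $\Sigma_{S,v}$ and $\Lambda_v$ equal the corresponding norms divided by $\sqrt{N_i}$.*

*(d) Applied with the same $N_i$ and $c_i$ to two covariance matrices with equal diagonals, the construction preserves $\gamma$-perturbations and KL divergence.*

*Proof.* We have $U^TU=I$ and $\Pi U=0$. Complete the normalized indicator of each group to an orthonormal basis of its coordinates. In this basis, $\Sigma$ is the direct sum of $\bar\Sigma$ and the matrices $c_iI_{N_i-1}$. This proves positive definiteness, (b), and the statement about KL divergence. Next,
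$$(I-\Lambda)^T\Sigma(I-\Lambda)=U(I-\bar\Lambda)^T\bar\Sigma(I-\bar\Lambda)U^T+\Pi.$$
This matrix vanishes between groups joined by directed edges, which proves (a).

Let $U_J$ be the part of $U$ belonging to the groups in $J$; its columns are orthonormal. For disjoint $J,J'$, the corresponding block of $\Sigma$ is $U_J\bar\Sigma_{J,J'}U_{J'}^T$. Its column at a vertex of group $i\in J'$ is $U_J\bar\Sigma_{J,i}/\sqrt{N_i}$. The same formulas hold for $\Lambda$, which proves (c).

Finally, the entries of $\Sigma$ between groups $i\ne j$ equal $\bar\Sigma_{ij}/\sqrt{N_iN_j}$. Those within group $i$ depend on $\bar\Sigma$ only through $\bar\Sigma_{ii}$. This completes (d). ∎

**Lemma 7.2 (Prescribing two off-diagonals).** *Let $\rho,R>0$ satisfy $R+2\rho^2<1$. There is $\mu>0$ such that, in every dimension, some symmetric $C\succeq\mu I$ has $C_{ii}=1$, $C_{i-1,i}=\rho$ and $C_{i-2,i}=-R$.*

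*Proof.* Let $w$ be the positive root of $w^2-Rw-2\rho^2$. This polynomial is negative at $\rho$ and positive at $1$, so $\rho<w<1$. Choose $\varphi$ with $\cos\varphi=\rho/w$, and put
$$C_{ij}=w\cos((i-j)\varphi)+(1-w)\mathbf 1[i=j].$$
The cosine matrix is a Gram matrix, so $C\succeq(1-w)I$. Also $w\cos\varphi=\rho$ and $w\cos2\varphi=2\rho^2/w-w=-R$. ∎

**Lemma 7.3 (Gaussian divergence).** *If $C\succeq\mu I$ and $C'$ is symmetric with $\|C'-C\|_F\le\mu/2$, then*
$$\mathrm{KL}\big(\mathcal N(0,C')\,\|\,\mathcal N(0,C)\big)\le\frac{\|C'-C\|_F^2}{2\mu^2}.$$

*Proof.* Let $t_j$ be the eigenvalues of $C^{-1/2}(C'-C)C^{-1/2}$. Then $\sum_jt_j^2\le\|C'-C\|_F^2/\mu^2\le1/4$. The divergence equals $\frac12\sum_j(t_j-\ln(1+t_j))$, and $t-\ln(1+t)\le t^2$ for $|t|\le1/2$. ∎
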